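\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PM}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{{\mathfrak c}_H}

\begin{document}

\title[Comparison of truncated variations]
{A Sudakov--Fernique inequality for truncated variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G17, 60G15, 60G22, 60E15}
\keywords{truncated variation, Gaussian processes, comparison inequalities,
majorizing measures, fractional Brownian motion}

\begin{abstract}
We prove that for Gaussian processes on the line with a given mean, the
expected truncated variation is monotone in the variances of the increments.
Among $\varphi$-variations with convex, Gaussian integrable $\varphi$, this
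property characterizes the multiples of truncated variations. If the increments
of an arbitrary process are dominated in all moments by those of a centered
Gaussian process $Y$, then the $L^k$ norm of its truncated variation is at most
the expected truncated variation of $K\sqrt k\,Y$. For centered Gaussian
processes we also obtain a metric formula for the expected truncated variation,
exact up to a universal dilation, and a sharp bound for which fractional
Brownian motion is asymptotically extremal.
\end{abstract}

\maketitle

\section{Introduction}

Fix a set $T\subset\R$. The $\varphi$-variation of a function $x:T\to\R$ is
$$
V_\varphi(x)=\sup\sum_{i=1}^n\varphi(|x(t_i)-x(t_{i-1})|),
$$
where the supremum runs over finite sequences $t_0<\dots<t_n$ in $T$. The choice
$\varphi(u)=(u-c)_+$, $c\geq0$, gives the truncated variation $TV^c(x)$. We
write $TV^c(x,S)$ when $x$ is restricted to $S\subset T$. For a process $X$ we
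understand $\|TV^c(X)\|_k$, and in particular $\E\,TV^c(X)$, as the supremum of
$\|TV^c(X,S)\|_k$ over finite $S\subset T$. For c\`adl\`ag processes on a compact
interval this agrees with the usual meaning, by monotone convergence.

Bednorz and \L ochowski \cite{BL1,BL2} estimated the truncated variation by
chaining, using only the laws of single increments. If $T=[0,1]$, $0<p\leq1$,
$0<q<1$ and $\|X(t)-X(s)\|_m\leq m^p|t-s|^q$ for all $m\geq1$, their estimate is
\begin{equation}\label{old}
\|TV^c(X)\|_k\leq K(p,q)\,k^{p/q}c^{1-1/q},\qquad k\geq1.
\end{equation}
The behaviour as $c\downarrow0$ was found in \cite{LM} for continuous
semimartingales and in \cite{Pi,DLMP} for fractional Brownian motion. Increment
conditions for finite $\varphi$-variation are given in \cite{JM,BW}.

The form of \eqref{old} suggests a question that we have not found in the
literature: \emph{does a process with smaller increments have a smaller
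truncated variation?} For suprema, the answer is given by the Sudakov--Fernique
inequality \cite{Fe,Vi} and the comparison theorems of Talagrand \cite{Ta} and of
Lata\l a and Tkocz \cite{LT}. These do not apply directly here. The truncated
variation is a supremum of long signed sums of increments, and ordering the
variances of single increments does not order the variances of such sums.

Nevertheless, for Gaussian processes with equal means the expected truncated
variations are ordered, with constant one and at every level $c$
(Theorem~\ref{thm1}). Up to a factor, no other convex, Gaussian integrable
$\varphi$ has this property (Theorem~\ref{thm2}). If only the larger process is
centered Gaussian, or canonical with regular moments, and the increments are
ordered in all moments, the comparison survives after a dilation
(Theorem~\ref{thm3}). The same argument extends \eqref{old} to arbitrary metrics,
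in a form that can be reversed for the mean in the centered Gaussian case
(Theorem~\ref{thm4}). Finally, for $k=1$ and centered Gaussian processes we
identify the best constant in \eqref{old} (Theorem~\ref{thm5}).

Throughout, $g,g',g_0,g_1,\ldots$ are independent standard normal variables and
$\osc_Ix=\max_Ix-\min_Ix$.

\section{The variance control}\label{sect2}

We assume that $X$ and $Y$ are Gaussian processes on $T$ such that for all
$s,t\in T$
\begin{equation}\label{dom}
\E X(t)=\E Y(t),\qquad \Var(X(t)-X(s))\leq\Var(Y(t)-Y(s)).
\end{equation}

\begin{theo}\label{thm1}
If Gaussian processes $X,Y$ satisfy \eqref{dom}, then
$$
\E\,TV^c(X)\leq\E\,TV^c(Y)\qquad\text{for every }c\geq0.
$$
\end{theo}

\begin{proof}
We may take $T=\{0,\dots,n\}$ and regard $TV^c$ as a Lipschitz function on
$\R^{n+1}$. \L ochowski \cite{Lo} (see also \cite[(1.2)]{BL1}) proved that the
truncated variation of a c\`adl\`ag function is the least total variation of a
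function within uniform distance $c/2$ of it. For step functions this reads
\begin{equation}\label{dual}
TV^c(x)=\min\Big\{\sum_{i=1}^n|z_i-z_{i-1}|:\ \max_i|z_i-x_i|\leq c/2\Big\}.
\end{equation}
Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The next
lemma is an instance of Topkis' principle \cite{To} that submodularity is
preserved by partial minimization over a lattice.

\begin{lema}\label{lem1}
For all $x,y\in\R^{n+1}$,
$$
TV^c(x\vee y)+TV^c(x\wedge y)\leq TV^c(x)+TV^c(y).
$$
\end{lema}

\begin{proof}
Let $z$ and $w$ be minimizers in \eqref{dual} for $x$ and $y$. Then $z\vee w$ is
admissible for $x\vee y$, and $z\wedge w$ is admissible for $x\wedge y$. It
remains to sum over consecutive indices the inequality
$$
|a\vee a'-b\vee b'|+|a\wedge a'-b\wedge b'|\leq|a-b|+|a'-b'|.
$$
To check it, assume $a\geq a'$. If $b\geq b'$, the two sides are equal. If
$b<b'$, then $a-b'$ and $a'-b$ lie between $a'-b'$ and $a-b$, and the two pairs
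have the same sum. The inequality then follows from the convexity of $|\cdot|$.
\end{proof}

Let $F$ be the convolution of $TV^c$ with a smooth, compactly supported
probability density. Its first and second derivatives are bounded. It inherits
from $TV^c$ both the inequality of Lemma~\ref{lem1} and invariance under adding
a constant to all coordinates. Applying the former to $x+he_i$ and $x+he_j$, and
differentiating the latter, we get
\begin{equation}\label{hess}
\partial_i\partial_jF\leq0\quad(i\neq j),\qquad\sum_j\partial_i\partial_jF=0.
\end{equation}
The rest is the classical Gaussian interpolation, as in \cite{JPP,Ch}. Take $X$
and $Y$ independent, with common mean $\mu$. Put
$Z_\theta=\mu+\sqrt{1-\theta}\,(X-\mu)+\sqrt\theta\,(Y-\mu)$ and
$R=\operatorname{Cov}Y-\operatorname{Cov}X$. For $0<\theta<1$, integration by
parts and \eqref{hess} give
\begin{align*}
\frac{d}{d\theta}\E F(Z_\theta)
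&=\frac12\sum_{i,j}R_{ij}\,\E\,\partial_i\partial_jF(Z_\theta)\\
&=-\frac12\sum_{i<j}(R_{ii}+R_{jj}-2R_{ij})\,
\E\,\partial_i\partial_jF(Z_\theta)\geq0,
\end{align*}
because $R_{ii}+R_{jj}-2R_{ij}\geq0$ by \eqref{dom}. Thus $\E F(X)\leq\E F(Y)$.
As the support of the density shrinks to the origin, $F$ tends to $TV^c$
uniformly.
\end{proof}

Theorem~\ref{thm1} contains the Sudakov--Fernique inequality. Indeed, put
$x'=(x_0-2c,x_0,\dots,x_n,x_0-2c)$. Then $TV^c(x')-2c=2(\max_ix_i-x_0)$ as soon
as $c\geq\osc x$, and $|TV^c(x')-2c|\leq2(n+2)\osc x$ for every $c$. Applying
the theorem to $X',Y'$ and letting $c\to\infty$, we obtain
$\E\max_iX_i\leq\E\max_iY_i$.

\section{The converse statement}\label{sect3}

In this section $\varphi:[0,\infty)\to[0,\infty)$ is convex, $\varphi(0)=0$, and
$\varphi$ is Gaussian integrable, meaning that
\begin{equation}\label{int}
\E\,\varphi(\sigma|g|)<\infty\qquad\text{for all }\sigma>0.
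\end{equation}
Six points and centered processes are enough to single out the truncated
variations.

\begin{theo}\label{thm2}
Let $\varphi$ be as above. Suppose that $\E V_\varphi(X)\leq\E V_\varphi(Y)$ for
all centered Gaussian processes $X,Y$ on $\{0,\dots,5\}$ satisfying \eqref{dom}.
Then $\varphi(u)=\kappa(u-c)_+$ for some $\kappa,c\geq0$.
\end{theo}

\begin{proof}
The function $\varphi$ is nondecreasing, superadditive and locally Lipschitz.
Write $\varphi'$ for its right derivative and $V$ for $V_\varphi$. We suppose
that $\varphi$ is not of the stated form and construct a counterexample.

We first compute $V$ on the open cone
$$
\mathcal C=\{x\in\R^6:\ x_0<x_4<x_2<x_3<x_1<x_5\}.
$$
An optimal subsequence may be assumed to contain the indices $0$ and $5$. By
superadditivity, we may delete from it any term whose value lies between those
of its two neighbours. This leaves $(0,5)$, the full sequence, and the sequences
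$(0,i,j,5)$ with $x_i>x_j$, of which $(0,1,4,5)$ is the best. Hence on
$\mathcal C$
\begin{equation}\label{cone}
V(x)=\varphi(x_1-x_0)+\max\{U(x),W(x)\},
\end{equation}
where
\begin{align*}
U(x)&=\varphi(x_5-x_0)-\varphi(x_1-x_0),\\
W(x)&=\varphi(x_5-x_4)+\max\big\{\varphi(x_1-x_4),\\
&\hspace{7em}\varphi(x_1-x_2)+\varphi(x_3-x_2)+\varphi(x_3-x_4)\big\}.
\end{align*}
The function $U$ does not depend on $x_3$ and, by convexity, is nonincreasing in
$x_0$. The function $W$ does not depend on $x_0$ and is nondecreasing in $x_3$.

\begin{lema}\label{lem2}
There exist $f\in\mathcal C$ and $\delta>0$ such that $U(f)=W(f)$ and, in a
neighbourhood of $f$, the function $U$ decreases in $x_0$ and $W$ increases in
$x_3$, both at rate at least $\delta$.
\end{lema}

\begin{proof}
Let $c=\sup\{u:\varphi(u)=0\}$. By our supposition $c<\infty$, and there is
$a>c$ with $\varphi'(a)>\varphi'(c)$. By right continuity we can choose $r_0>0$
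with $\varphi'(c+2r_0)<\varphi'(a)$. Then $c+2r_0<a$ and
$\varphi(a+r_0)-\varphi(a)>\varphi(c+r_0)$. Hence for some $b\in(c,c+r_0)$
$$
\varphi(a+r_0)-\varphi(a)>\varphi(b+r_0)+3\varphi(b).
$$
Since $\varphi(b)>0$, there is $\eta>0$ such that $b-2\eta>c$ and
$$
\varphi(b)<w:=2\varphi(b-\eta)+\varphi(b-2\eta)\leq3\varphi(b).
$$
The function $r\mapsto\varphi(a+r)-\varphi(a)-\varphi(b+r)-w$ is negative at $0$
and positive at $r_0$, so it vanishes at some $r\in(0,r_0)$. Put
$$
f=(f_0,\dots,f_5)=(-r,\ b,\ \eta,\ b-\eta,\ 0,\ a)\in\mathcal C.
$$
Then $U(f)=\varphi(a+r)-\varphi(b+r)=\varphi(a)+w=W(f)$.

Near $f$ we have $x_5-x_0>a$ and $x_1-x_0<c+2r_0$. So $U$ decreases in $x_0$ at
rate at least $\varphi'(a)-\varphi'(c+2r_0)>0$. Also, near $f$ the second term
attains the maximum in the definition of $W$. So $W$ increases in $x_3$ at rate
at least $\varphi'(b-2\eta)>0$.
\end{proof}

For $h>0$ consider the mixed difference
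$$
D_h(x)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,V(x+\sigma he_0+\tau he_3).
$$
Since $V$ is even, so is $D_h$. If the four arguments lie in $\mathcal C$, then
by \eqref{cone} the number $D_h(x)$ is the length of
\begin{equation}\label{len}
[U(x+he_0),U(x-he_0)]\cap[W(x-he_3),W(x+he_3)].
\end{equation}
We estimate $D_h(\lambda f)$ in three ranges of $\lambda$. The positive constants
below depend only on $\varphi$ and $f$.

First, there is $C_1$ such that for $\lambda\geq C_1h$ the four arguments lie in
$\mathcal C$. Hence $D_h(\lambda f)\geq0$ whenever $|\lambda|\geq C_1h$.

Second, there are $h_0,\delta_1$ such that for $h\leq h_0$ and
$|\lambda-1|\leq\delta_1h$ we have $\lambda\geq C_1h$, the four arguments lie in
the neighbourhood from Lemma~\ref{lem2}, and
$|U(\lambda f)-W(\lambda f)|\leq\delta h$. The two intervals in \eqref{len} then
contain the $\delta h$-neighbourhoods of $U(\lambda f)$ and $W(\lambda f)$
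respectively. Hence $D_h(\lambda f)\geq\delta h$.

Third, let $|\lambda|<C_1h$ and put $\psi(u)=\varphi(u)-\varphi'(0)u$. This
function is nonnegative and nondecreasing, and $\psi(u)/u\downarrow0$ as
$u\downarrow0$. For every $x\in\R^6$,
$$
0\leq V(x)-\varphi'(0)\sum_{i=1}^5|x_i-x_{i-1}|\leq5\psi(\osc x).
$$
No term of the sum involves both $x_0$ and $x_3$, so the sum contributes nothing
to $D_h$. Hence $D_h(\lambda f)\geq-10\psi(C_2h)$ for some $C_2$.

Integrating the three bounds, we find $\delta_2>0$ such that for all $h>0$
\begin{equation}\label{G}
\E D_h(gf)\geq\delta_2h^2\,\mathbf 1_{\{h\leq h_0\}}-10C_1h\,\psi(C_2h).
\end{equation}
Now take
$$
X=gf+\varepsilon g'(e_0+e_3),\qquad Y=gf+\varepsilon g'(e_0-e_3).
$$
The variances of their increments agree, except for the pair $(0,3)$, where that
of $Y$ is larger. So \eqref{dom} holds, and $\E V(X)$, $\E V(Y)$ are finite by
\eqref{int}. By the symmetry of $g'$ and \eqref{G},
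\begin{align*}
\frac{2}{\varepsilon^2}\big(\E V(X)-\E V(Y)\big)
&=\frac1{\varepsilon^2}\,\E D_{\varepsilon|g'|}(gf)\\
&\geq\delta_2\,\E\,g'^2\mathbf 1_{\{\varepsilon|g'|\leq h_0\}}
-10C_1\,\E\,|g'|\frac{\psi(C_2\varepsilon|g'|)}{\varepsilon}.
\end{align*}
For $\varepsilon\leq1$ the last integrand is at most $|g'|\varphi(C_2|g'|)$,
which is integrable by \eqref{int} with $\sigma=2C_2$. By dominated convergence
the right-hand side tends to $\delta_2>0$ as $\varepsilon\downarrow0$. This
contradicts the hypothesis.
\end{proof}

For $\varphi(u)=u^{1/H}$, $0<H<1$, not even a constant factor restores the
comparison. By Assouad's theorem \cite{As} there is a curve $\phi:[0,1]\to\R^D$
with $|t-s|^H\leq|\phi(t)-\phi(s)|\leq C|t-s|^H$. If $G$ is a standard Gaussian
vector, then $Y=\langle G,\phi\rangle$ has larger increment variances than
fractional Brownian motion of index $H$, and $V_\varphi(Y)\leq(C|G|)^{1/H}$. On
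the other hand, the $\varphi$-variation of fractional Brownian motion is almost
surely infinite \cite{Pr}.

\section{The control by all moments}\label{sect4}

We now drop the assumption that $X$ is Gaussian. Let
$Y(t)=\sum_ia_i(t)\zeta_i$, where $a(t)\in\ell^2$ and the $\zeta_i$ are
independent, with mean zero and variance one. We assume that for some
$1/2\leq p\leq1$ and $\beta>1$
\begin{equation}\label{reg}
\|\zeta_i\|_{2m}\leq2^p\|\zeta_i\|_m,\qquad
\|\zeta_i\|_{\beta m}\geq2\|\zeta_i\|_m\qquad\text{for all }m\geq2.
\end{equation}
Only finite subsets of $T$ matter, so this covers every centered Gaussian
process, with $p=1/2$ and a universal $\beta$. It also covers normalized
symmetric variables with tail $\exp(-u^{1/p})$.

\begin{theo}\label{thm3}
Let $Y$ be as above and let $X$ be any process such that
$\|X(t)-X(s)\|_m\leq\|Y(t)-Y(s)\|_m$ for all $s,t\in T$ and $m\geq1$. Then for
all $c>0$ and $k\geq1$
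$$
\|TV^c(X)\|_k\leq\E\,TV^c(Kk^pY),
$$
where $K$ depends only on $p$ and $\beta$.
\end{theo}

We deduce this from a general transfer principle. Let $S=\{t_0<\dots<t_n\}$. An
\emph{interval} is a set $\{t_a,\dots,t_b\}$ with $a<b$, and a \emph{step} is an
interval with two points. Intervals are \emph{non-overlapping} if no two of them
contain a common step.

\begin{prop}\label{prop1}
Let $p>0$, $A\geq1$, and let $X$ be a process on $S$. Suppose that to every
interval $I$ corresponds a random variable $\xi_I\geq0$ with finite moments such
that for all $m,\lambda\geq1$
\begin{equation}\label{xi}
\|\osc_IX\|_m\leq\|\xi_I\|_m,\qquad
\|\xi_I\|_{\lambda m}\leq A\lambda^p\|\xi_I\|_m.
\end{equation}
Then for all $c>0$ and $k\geq1$
$$
\|TV^c(X)\|_k\leq\max_\Pi\sum_{I\in\Pi}\E(Kk^p\xi_I-c)_+,
$$
where $\Pi$ runs over families of non-overlapping intervals and $K$ depends only
on $A$ and $p$.
\end{prop}

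\begin{proof}
Put $B=4^{p+1}A^2$, $L=4AB(2k)^p$ and
$$
v_I=c^{-1}\E(L\xi_I-c)_+,\qquad \Sigma=\max_\Pi\sum_{I\in\Pi}v_I.
$$
The first lemma treats a single interval. It is the usual Paley--Zygmund passage
from moments to tails, as in the proof of \cite[Corollary 3]{LT}.

\begin{lema}\label{lem3}
For every interval $I$,
$$
\PM(\osc_IX>c)\leq v_I^{2k},\qquad\|(\osc_IX-c)_+\|_k\leq cv_I.
$$
\end{lema}

\begin{proof}
By scaling let $c=1$. Write $Z=\osc_IX$ and omit the index $I$.

If $L\E\xi\geq4$, then $v\geq L\E\xi-1\geq\max\{1,L\E\xi/2\}$. The first claim
is trivial, and $\|Z\|_k\leq Ak^p\E\xi\leq v$. If $L\|\xi\|_m<4$ for all $m$,
then $Z\leq4/L\leq1$ almost surely and both claims are trivial.

In the remaining case $L\|\xi\|_m=4$ for some $m\geq1$. By the Paley--Zygmund
inequality and \eqref{xi},
$$
v\geq\PM(L\xi\geq2)\geq(1-2^{-m})^2
\Big(\frac{\|\xi\|_m}{\|\xi\|_{2m}}\Big)^{2m}\geq B^{-m}.
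$$
Moreover, $\|Z\|_{2km}\leq A(2k)^p\cdot4/L=1/B$. Both $\PM(Z>1)$ and
$\E(Z-1)_+^k$ are at most $\E Z^{2km}\leq B^{-2km}$. This number is at most
$v^{2k}$ and also at most $v^k$.
\end{proof}

Let $N$ be the largest number of non-overlapping intervals $I$ with
$\osc_IX>c$.

\begin{lema}\label{lem4}
For every path,
$$
TV^c(X)\leq2cN+\sum_{i=1}^n(|X(t_i)-X(t_{i-1})|-c)_+.
$$
\end{lema}

\begin{proof}
Going from left to right, cut $S$ into disjoint blocks of consecutive points,
each as long as possible subject to having oscillation at most $c$. A block
together with the first point of the next block is an interval with oscillation
greater than $c$. These intervals do not overlap, so there are at most $N$ cuts.

On each block let $z$ be the midpoint of the range of $X$. Then
$|z-X|\leq c/2$. At a cut between $t_{i-1}$ and $t_i$ the function $z$ changes
by at most
$$
c+|X(t_i)-X(t_{i-1})|\leq2c+(|X(t_i)-X(t_{i-1})|-c)_+.
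$$
The claim follows from \eqref{dual}.
\end{proof}

\begin{lema}\label{lem5}
We have $\|N\|_k\leq5\Sigma$.
\end{lema}

\begin{proof}
For $j\geq0$ let $\mathcal A_j=\{I:v_I>2^{-j}\}$. Select a member of
$\mathcal A_j$ with the smallest right endpoint, record its last step, discard
all members containing this step, and repeat. The selected intervals do not
overlap, so there are at most $2^j\Sigma$ of them. The recorded steps therefore
form a deterministic set $P_j$ such that $|P_j|\leq2^j\Sigma$ and every member
of $\mathcal A_j$ contains a step from $P_j$.

For $j\geq1$ and a step $e\notin P_{j-1}$, let $J_j(e)$ be the largest interval
that contains $e$ and no step from $P_{j-1}$. Then $v_{J_j(e)}\leq2^{1-j}$, so by
Lemma~\ref{lem3}
\begin{equation}\label{ind}
\big\|\mathbf 1_{\{\osc_{J_j(e)}X>c\}}\big\|_k\leq4^{1-j}.
\end{equation}
By the same lemma, almost surely every $I$ with $\osc_IX>c$ has $v_I>0$. Such an
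$I$ contains a step $e$ from some $P_j$; take the least possible $j$. If
$j\geq1$, then $e\notin P_{j-1}$ and $I\subset J_j(e)$. Non-overlapping
intervals give different steps, and hence
$$
N\leq|P_0|+\sum_{j\geq1}\ \sum_{e\in P_j\setminus P_{j-1}}
\mathbf 1_{\{\osc_{J_j(e)}X>c\}}\qquad\text{a.s.}
$$
By \eqref{ind},
$\|N\|_k\leq\Sigma+\sum_{j\geq1}2^j4^{1-j}\Sigma=5\Sigma$.
\end{proof}

The steps themselves form a non-overlapping family. So by Lemma~\ref{lem3} the
sum in Lemma~\ref{lem4} has $L^k$ norm at most $c\Sigma$. Together with
Lemma~\ref{lem5} this gives $\|TV^c(X)\|_k\leq11c\Sigma$. Since
$11(u-c)_+\leq(11u-c)_+$, the proposition holds with $K=44\cdot2^pAB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume that $T$ is finite. We use two known facts, with constants
depending only on $p$ and $\beta$.

Condition \eqref{reg} implies $\|\zeta_i\|_m\leq2(m/m')\|\zeta_i\|_{m'}$ for
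$m\geq m'\geq2$. Under this condition and the second half of \eqref{reg},
Lata\l a and Tkocz \cite[Corollary 3]{LT} proved that the domination of
increments implies
$$
\PM(\osc_IX\geq u)\leq C\,\PM(\osc_IY\geq u/C),\qquad u\geq0.
$$
Taking $C\geq1$ and integrating, we get $\|\osc_IX\|_m\leq C^2\|\osc_IY\|_m$ for
all $m\geq1$.

Next, under the first half of \eqref{reg}, Lata\l a and Strzelecka
\cite[Corollary 1.4]{LS} proved that
$$
\|\osc_IY\|_{\lambda m}\leq A\lambda^p\|\osc_IY\|_m,
\qquad\lambda\geq1,\ m\geq2.
$$
Their statement is for finite sums and passes to series by convergence in the
norms involved. By H\"older's inequality, the comparability of the fourth and
second moments gives that of the second and first. So the bound extends to
$m\geq1$, with a larger $A$.

Thus Proposition~\ref{prop1} applies with $\xi_I=C^2\osc_IY$. It remains to note
that for every function $y$ and every non-overlapping family $\Pi$
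\begin{equation}\label{triv}
\sum_{I\in\Pi}(\osc_Iy-c)_+\leq TV^c(y),
\end{equation}
as one sees by choosing the points of maximum and minimum in each $I$.
\end{proof}

In the Gaussian case the order $\sqrt k$ of the dilation is optimal, even if the
$L^k$ norm is taken on both sides. To see this, put $X(i)=(-1)^ig/2$ and
$Y(i)=g_i/\sqrt2$ for $0\leq i\leq n$. Then \eqref{dom} holds and
$TV^c(X)=n(|g|-c)_+$, while $n^{-1}TV^0(Y)\to\E|g|$ in $L^k$. Hence the
inequality $\|TV^c(X)\|_k\leq\|TV^c(LY)\|_k$ for all $n$ and $c>0$ forces
$L\geq\|g\|_k/\|g\|_1$. In particular, Theorem~\ref{thm1} does not extend to any
moment of order $k>1$.

Proposition~\ref{prop1} also yields a purely metric statement. Let $d$ be a
pseudometric on $T$ and let $p>0$. For finite $I\subset T$, denote by
$\Delta(I,d)$ its diameter and by
$$
\gamma_{1/p}(I,d)=\inf\max_{t\in I}\sum_{n\geq0}2^{np}d(t,T_n)
$$
Talagrand's functional, where the infimum runs over $T_n\subset I$ with
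$|T_0|=1$ and $|T_n|\leq2^{2^n}$. With $\mathcal E$ a standard exponential
variable, define
$$
\Gamma^c_p(d)=\sup\sum_l
\E\big(\gamma_{1/p}(I_l,d)+\Delta(I_l,d)\,\mathcal E^p-c\big)_+.
$$
The supremum runs over finite sequences of nonempty finite sets $I_l\subset T$
with $\max I_l\leq\min I_{l+1}$.

\begin{theo}\label{thm4}
Let $c>0$.

{\rm(i)} Let $p>0$ and suppose that $\|X(t)-X(s)\|_m\leq m^pd(s,t)$ for all
$s,t\in T$ and $m\geq1$. Then, with $K_p$ depending only on $p$,
$$
\|TV^c(X)\|_k\leq\Gamma^c_p(K_pk^pd)\qquad\text{for all }k\geq1.
$$

{\rm(ii)} If $Y$ is a centered Gaussian process and $d(s,t)=\|Y(t)-Y(s)\|_2$,
then, with a universal $K$,
$$
\Gamma^c_{1/2}(d/K)\leq\E\,TV^c(Y)\leq\Gamma^c_{1/2}(Kd).
$$
\end{theo}

\begin{proof}
Write $\gamma_I=\gamma_{1/p}(I,d)$, $\Delta_I=\Delta(I,d)$ and
$\theta_I=\gamma_I+\Delta_I\mathcal E^p$. All three are homogeneous in $d$.

(i) By Markov's inequality,
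$\PM(|X(t)-X(s)|>C_p\,u\,d(s,t))\leq2\exp(-u^{1/p})$. For such processes generic
chaining \cite[Theorem 3.2]{Di} gives
$$
\|\osc_IX\|_m\leq C_p'(\gamma_I+m^p\Delta_I),\qquad m\geq1.
$$
Up to constants depending on $p$, the norm $\|\mathcal E^p\|_m$ is comparable
with $m^p$, and so $\|\theta_I\|_m$ is comparable with $\gamma_I+m^p\Delta_I$.
Therefore \eqref{xi} holds with $\xi_I=C_p''\theta_I$ on every finite subset of
$T$, and we apply Proposition~\ref{prop1}.

(ii) The upper bound follows from (i), since $\|g\|_m\leq\sqrt m$. For the lower
bound take $p=1/2$. The majorizing measure theorem \cite{Ta} states that
$\gamma_I\leq K_0\,\E\osc_IY$ with a universal $K_0$. By Jensen's inequality,
$$
(2\gamma_I-c)_+\leq\E(2K_0\osc_IY-c)_+.
$$
The variable $2\sqrt{\mathcal E}$ has the law of $\sqrt{2(g^2+g'^2)}$, which is
at most $\sqrt2(|g|+|g'|)$. Also, some increment of $Y$ in $I$ has the law of
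$\Delta_Ig$. So by convexity
$$
\E(2\Delta_I\sqrt{\mathcal E}-c)_+\leq\E(2\sqrt2\,\Delta_I|g|-c)_+
\leq\E(2\sqrt2\,\osc_IY-c)_+.
$$
Averaging the two bounds and using convexity once more, we get
$\E(\theta_I-c)_+\leq\E(K\osc_IY-c)_+$. Summing over $I=I_l$ as in \eqref{triv}
gives $\Gamma^c_{1/2}(d)\leq\E\,TV^c(KY)$. We apply this to $Y/K$.
\end{proof}

For $d(s,t)=|t-s|^q$ on $[0,1]$, uniform nets give
$\gamma_{1/p}(I,d)\leq C_{p,q}(\max I-\min I)^q$. Since
$(u-c)_+\leq u^{1/q}c^{1-1/q}$, part (i) returns \eqref{old}, for every $p>0$.

\section{The extremal property of fractional Brownian motion}\label{sect5}

Let $0<H<1$ and let $W_H$ be fractional Brownian motion, normalized by
$\E|W_H(t)-W_H(s)|^2=|t-s|^{2H}$. The function $M(t)=\E\,TV^1(W_H,[0,t])$ is
finite by \eqref{old} and scaling. We have
$(|u+v|-1)_+\leq(|u|-1)_++(|v|-1)_++1$, so stationarity of increments gives
$$
M(s)+M(t)\leq M(s+t)\leq M(s)+M(t)+1.
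$$
Therefore the limit $\cH=\lim_{t\to\infty}M(t)/t$ exists and
$\cH t-1\leq M(t)\leq\cH t$. This argument is taken from
\cite[Section 2.1]{DLMP}, where $\cH$ appears, up to the normalization of $W_H$,
as the constant in the limit theorem for level crossings. By self-similarity,
\begin{equation}\label{fbm}
\cH\,t\,c^{1-1/H}-c\leq\E\,TV^c(W_H,[0,t])\leq\cH\,t\,c^{1-1/H}.
\end{equation}
For Brownian motion $c\,TV^c(W_{1/2},[0,1])\to1$ almost surely as $c\downarrow0$
\cite{LM}. These variables are bounded in $L^2$ by \eqref{old}, so
${\mathfrak c}_{1/2}=1$.

Theorem~\ref{thm1} turns $\cH$ into the best constant in an inequality for all
centered Gaussian processes. Put
$$
v_H(X)=\sup_{t_0<\dots<t_n}\sum_{i=1}^n\|X(t_i)-X(t_{i-1})\|_2^{1/H}.
$$

\begin{theo}\label{thm5}
For every centered Gaussian process $X$ on $T$, every $0<H<1$ and every $c>0$,
$$
\E\,TV^c(X)\leq\cH\,c^{1-1/H}v_H(X),
$$
and the constant $\cH$ cannot be decreased. In particular,
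$$
c\,\E\,TV^c(X)\leq\sup_{t_0<\dots<t_n}\sum_{i=1}^n\E|X(t_i)-X(t_{i-1})|^2.
$$
In the other direction, if $T=[0,1]$ and $\|X(t)-X(s)\|_2\geq|t-s|^H$ for all
$s,t$, then $\E\,TV^c(X)\geq\cH\,c^{1-1/H}-c$.
\end{theo}

\begin{proof}
For the upper bound we may assume that $T$ is finite. Let $u(t)$ be the value of
$v_H$ for the restriction of $X$ to $T\cap(-\infty,t]$. Then $u$ is
nondecreasing, takes values in $[0,v_H(X)]$, and satisfies
$\|X(t)-X(s)\|_2^{1/H}\leq u(t)-u(s)$ for $s<t$ in $T$. So \eqref{dom} holds with
$Y(t)=W_H(u(t))$. By Theorem~\ref{thm1} and \eqref{fbm},
$$
\E\,TV^c(X)\leq\E\,TV^c(W_H,[0,v_H(X)])\leq\cH\,c^{1-1/H}v_H(X).
$$
On $[0,1]$ we have $v_H(W_H)=1$, so letting $c\downarrow0$ in \eqref{fbm} shows
that the constant is optimal. The last assertion follows from
Theorem~\ref{thm1}, with $W_H$ as the smaller process, and the lower bound in
\eqref{fbm}.
\end{proof}

\end{document}
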